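# Counting Genuine Factors Among Spurious Ones: The Detection Boundary of the Scree Plot

Claude

*Autonomous unpublished manuscript*

## Abstract

When the idiosyncratic terms of a large panel are integrated of order $d$, its scree plot follows a power law whether or not common factors are present, and the factors open no diverging gap in it. This paper shows that the plot nevertheless determines their number, and finds how strong they must be. Each genuine factor adds the fraction $1/(2d)$ of an eigenvalue to the spectrum. A smoothed Hill plot turns this into a consistent count under unknown $d$, unknown short-run dynamics and four moments. For Gaussian panels of $N$ series with unknown cross-sectional dependence, we prove that the detection boundary for factor strength has the exact order $(\log N/\log\log N)^{2-1/d}$. Above it, the eigenvalues of the undifferenced data identify the number of factors. Below it, no test based on these eigenvalues has worst-case power exceeding its size.

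## 1 Introduction

Empirical factor analysis usually starts from the scree plot (Cattell, 1966), and most rules for choosing the number of factors look for a gap in it (Bai and Ng, 2002; Ahn and Horenstein, 2013). The gap survives when the factors are non-stationary, provided that the idiosyncratic terms are stationary; see Bai (2004) and, for fractional orders, Ammon, Hartl and Tschernig (2026). We study panels in which both components are integrated:

$$(1-\mathbf L)^d(X_t-X_0)=\Lambda f_t+u_t,\qquad t=1,\dots,T. \tag{1}$$

Here $X_t\in\mathbb R^N$, $\mathbf L$ is the lag operator, $f_t$ collects $r\ge0$ genuine factors, and $u_t$ is weakly dependent across units.

Onatski and Wang (2021), henceforth OW, showed that for $d=1$ a few principal components absorb most of the variation even when $r=0$. He and Zhang (2023), henceforth HZ, extended this to $d\ge1$ and traced it to a power law in the spectrum. Building on Zhang, Pan and Gao (2018), they derived a test from the Hill (1975) plot. The test uses a fixed number of eigenvalues, and it is proved consistent when the ratio of signal to noise eigenvalues diverges.

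In model (1) that ratio stays bounded even for pervasive factors. HZ encounter a mixture of genuine and spurious factors in their divorce-rate example and leave its analysis open. The usual remedy is to difference or filter the data (Bai and Ng, 2004; OW; Hamilton, Ma and Xi, 2026). This bypasses the question behind both OW and HZ: *can the scree plot of a persistent panel tell how many of its factors are genuine?*

Our first contribution is to identify the trace that a genuine factor leaves. It raises a smoothed count of the large eigenvalues by $1/(2d)$, whatever its loadings and whatever its strength above a minimum. This gives a simple consistent estimator of $r$ from the Hill plot. For $d\ge1$ it covers factors of strength $N^\theta$ for any $\theta\in(1/2,1]$.

Our second contribution is to count much weaker factors. In Gaussian panels with unknown $d$ and unknown idiosyncratic covariance, the scree plot determines $r$ once the factor strengths exceed a constant multiple of

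$$L_N^*(d)=\Big(\frac{\log N}{\log\log N}\Big)^{2-1/d}. \tag{2}$$

For unit roots this is $\log N/\log\log N$. By comparison, factors of any strength $o(\sqrt N)$ satisfy the covariance conditions of the *null* hypothesis in HZ.

Our third contribution completes the main result by showing that (2) cannot be improved. Below a smaller multiple of $L_N^*(d)$, a genuine factor can be imitated by bounded idiosyncratic correlation, so closely that the joint laws of all eigenvalues merge in total variation.

The closest precedents are Onatski, Moreira and Hallin (2013) and Dobriban (2017). They showed that a spike which produces no outlier still moves linear statistics of the whole spectrum. Their spikes are bounded, their null spectrum is specified (possibly up to scale), and their tests are not consistent. The outlier theory of Baik, Ben Arous and Péché (2005) and Ding and Yang (2021) concerns bounded noise spectra. Tian (2020) and Fleig (2026) describe power-law spectra but do not count factors hidden in them.

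Several of our tools are borrowed. We use the spectral shift function of Krein (1953), the Gaussian resolvent calculus of Hachem et al. (2008), and the damped Cauchy integral of Carleman (1926). The lower bound follows the duality between approximation and testing in Lepski, Nemirovski and Spokoiny (1999), which Polyanskiy, Suresh and Wu (2017) combined with complex analysis.

Section 2 treats the Hill plot and Section 3 the detection boundary. Section 4 discusses the scope of the results, and Section 5 concludes. The appendices contain the proofs.

## 2 Counting Genuine Factors Through the Hill Plot

The right side of (1) is set to zero for $t\le0$. All parameters may vary with $T$, subject to the following uniform bounds.

**Assumption 2.1.** $N/T$ converges to a limit in $(0,\infty)$. Moreover $d\in[d_-,d_+]\subset(1/2,\infty)$ and $r\le\bar r$, for known constants $d_-$, $d_+$ and $\bar r\ge1$.

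**Assumption 2.2.** $u_t=\sum_{l\ge0}\Psi_l\varepsilon_{t-l}$ and $f_t=\sum_{l\ge0}\Theta_l\varepsilon_{t-l}$. The entries of the vectors $\varepsilon_t\in\mathbb R^{N+r}$ are i.i.d. with zero mean, unit variance and bounded fourth moment. With $\|\cdot\|$ the spectral norm, $\Psi=\sum_l\Psi_l$ and $\Theta=\sum_l\Theta_l$,

$$\sum_l(1+l)(\|\Psi_l\|+\|\Theta_l\|)=O(1),\qquad \Theta\Theta'=I_r,\qquad \liminf N^{-1}\operatorname{tr}\Psi\Psi'>0.$$

**Assumption 2.3.** The eigenvalues $L_1\ge\dots\ge L_r>0$ of $\Lambda'\Lambda$, called the factor strengths, satisfy $L_1=O(N)$.

The short-run dynamics may differ across units, and $f_t$ may be correlated with $u_t$.

Let $S$ be the $T\times T$ upper shift matrix and $C_T$ the centering matrix. With $\mathbf f=[f_1,\dots,f_T]$ and $U=[u_1,\dots,u_T]$, the demeaned data are

$$\widetilde X=(\Lambda\mathbf f+U)\Phi,\qquad \Phi=(I-S)^{-d}C_T.$$

The *scree plot* is the list of eigenvalues $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ of $\widetilde X\widetilde X'/N$. Its benchmark is the list $\kappa_1\ge\dots\ge\kappa_n$ of nonzero eigenvalues of $\Phi'\Phi$, where $n=T-1$. Define

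$$\widehat F(s)=\sum_j\log\Big(1+\frac{\widehat\lambda_j}s\Big),\qquad \widehat\nu(s)=\sum_j\frac{\widehat\lambda_j}{\widehat\lambda_j+s},\qquad \widehat H(k)=\inf_{s>0}\{\widehat F(s)+k\log s\}.$$

Thus $\widehat\nu(s)$ is a smoothed count of the eigenvalues above $s$, and $\widehat H(k)$ is a smoothed version of $\sum_{j\le k}\log\widehat\lambda_j$. Our Hill statistic is

$$\widehat g_k=\frac{2\widehat H(k)-\widehat H(2k)}{2k\log2}.$$

It does not depend on the scale of the data. With unsmoothed sums it would be a weighted sum of the ordinary Hill estimators of ranks $k$ to $2k-1$, in the spirit of Resnick and Stărică (1997). Write $F_d$, $\nu_d$, $H_d$ and $g_k(d)$ for the same quantities computed from the $\kappa_j$.

Fix exponents $0<a<b<1-1/(2\min\{d_-,1\})$. The upper limit is $1/2$ when $d_-\ge1$.

**Theorem 1.** *Under Assumptions 2.1–2.3, there is a non-random $\tau$, bounded away from zero and infinity, with the following properties.*

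*(i) If $N^a\le\nu_d(s)\le N^b$, then*

$$\widehat F(\tau s)=F_d(s)+\sum_{i=1}^r\log\Big(1+\frac{L_i\nu_d(s)}{N\tau}\Big)+o_{\mathbb P}(1).$$

*(ii) If $N^a\le k\le N^b$, then $g_k(d)=2d+O(k^{-1}\log^3N)$ and*

$$2k\{\widehat g_k-g_k(d)\}=\sum_{i=1}^r\log_2\frac{(1+x_i)^2}{1+2x_i}+o_{\mathbb P}(1),\qquad x_i=\frac{kL_i}{N\tau}.$$

To interpret part (i), note that $\widehat F(\tau s/e)-\widehat F(\tau s)$ gives weight near one to eigenvalues far above $\tau s$, and weight near zero to those far below. The proof shows that $\nu_d(s/e)/\nu_d(s)\to e^{1/(2d)}$. Hence, if $L_r\nu_d(s)/N\to\infty$, this count exceeds its benchmark by $r/(2d)+o_{\mathbb P}(1)$.

Part (ii) says that the rescaled excess of the Hill plot rises by one unit per factor each time $k$ doubles. Let $\widehat d$ be the point of $[d_-,d_+]$ nearest to $\widehat g_{N^b}/2$, and put $D_k=2k\{\widehat g_k-g_k(\widehat d)\}$.

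**Corollary 1.** *Under Assumptions 2.1–2.3, $\widehat d-d=O_{\mathbb P}(N^{-b}\log^3N)$. If in addition $r=0$ or $L_r/N^{1-a}\to\infty$, then for $k=N^a$,*

$$D_{2k}-D_k-r\xrightarrow{\mathbb P}0.$$

Rounding $D_{2k}-D_k$ therefore estimates $r$ consistently from the explained variance ratios alone. No separation between the $\kappa_j$ is assumed.

## 3 The Detection Boundary of the Scree Plot

We now allow every procedure based on the scree plot, and ask how weak the factors can be.

**Assumption 3.1.** The innovations $\Lambda f_t+u_t$ are i.i.d. $\mathcal N(0,\Omega)$.

Fix $M>1$, and let $\omega_1\ge\dots\ge\omega_N$ be the eigenvalues of $\Omega$. The class of models with $r$ factors of strength at least $L$ is

$$\mathcal C(r,L)=\{\Omega:\ \omega_i\in[L,MN]\text{ for }i\le r,\quad \omega_i\in[1/M,M]\text{ for }i>r\}.$$

Write $\mathcal C_0$ for the factorless class $r=0$.

**Theorem 2.** *Under Assumptions 2.1 and 3.1, there are a constant $C^*$ and an estimator $\widehat r$, computed from the scree plot without knowledge of $d$ or $\Omega$, such that*

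$$\sup_{d\in[d_-,d_+]}\ \max_{r\le\bar r}\ \sup_{\Omega\in\mathcal C(r,\,C^*L_N^*(d))}\mathbb P(\widehat r\ne r)\to0.$$

**Theorem 3.** *Under Assumptions 2.1 and 3.1, let $d$ be fixed and known. There is a constant $c^*>0$ such that every sequence of tests $\psi=\psi(\widehat\lambda_1,\dots,\widehat\lambda_N)\in[0,1]$ satisfies*

$$\inf_{\Omega\in\mathcal C(1,\,c^*L_N^*(d))}\mathbb E\psi\ \le\ \sup_{\Omega\in\mathcal C_0}\mathbb E\psi+o(1).$$

The rate has a geometric explanation, which also motivates the estimator. Put

$$\alpha=\frac1{2d},\qquad \beta=\frac{d}{2d-1},\qquad \nu_\Omega(y)=\sum_{i=1}^N\frac{\omega_iy}{1+\omega_iy}.$$

Near the origin, the scree plot reveals $\nu_\Omega(y)$ in the sector $|\arg y|<\pi\alpha$. A factor of strength $L$ is a pole at $-1/L$. It lies in the complementary sector, whose opening is $\pi/\beta$. Continuing $\nu_\Omega$ to that pole, while suppressing the $N-r$ idiosyncratic poles, attenuates the signal by $\exp(-cL^{-\beta}\log N)$. The noise is a negative power of $L$. The two balance when $L^\beta\log L\asymp\log N$, which gives (2).

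We now construct $\widehat r$. Set

$$\delta=\tfrac15\min\Big\{\frac1{2d_+},\,1-\frac1{2d_-}\Big\},\qquad \epsilon=\frac\delta{10},\qquad \gamma=\frac{\delta}{2(\beta(d_-)+\epsilon)}.$$

Choose a large constant $s_1$, then a large constant $C_0$, and put $J=C_0\log N$ and $s_0=J^{4d_+}$. For $q\ge1$, let

$$\mathcal S_q=\{s\in\mathbb C:\ s_1/q\le|s|\le qs_0,\ \ |\arg s|\le\pi-|s|^{-\epsilon}/q\}.$$

The contour $\Gamma$ follows the curve $\arg s=\pi-|s|^{-\epsilon}$ from $|s|=s_1$ to $|s|=s_0$. It then turns clockwise along the circle $|s|=s_0$ and returns along the mirror image of the first curve.

For a candidate order $\tilde d$, let $\widehat w(s)\in\mathcal S_{32M}$ solve $\nu_{\tilde d}(w)=\widehat\nu(s)$, and put $\widehat y(s)=\widehat w(s)\widehat\nu(s)/(Ns)$. With $\widehat\beta=\beta(\widehat d)$ and $\rho=J^{-1/\widehat\beta}$, define

$$\chi(y)=\exp\big[-J\{(\rho-y)^{\widehat\beta}-(\rho-y)^{\widehat\beta+\epsilon}\}\big],\qquad \widehat R_p(\tilde d)=\frac1{2\pi i}\int_\Gamma\widehat\nu(s)\,\chi(\widehat y(s))^p\,\mathrm d\log\widehat y(s).$$

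Call $\tilde r\le\bar r$ *feasible* if there are $\tilde d\in[d_-,d_+]$ with $|\tilde d-\widehat d|\le N^{-b/2}$, and numbers $\tilde x_1,\dots,\tilde x_{\tilde r}\in[J^{-\gamma/(2\bar r)},1]$, such that the integrals are defined and

$$\Big|\widehat R_p(\tilde d)-\sum_{i\le\tilde r}\tilde x_i^{\,p}\Big|\le J^{-\gamma},\qquad p=1,\dots,4\bar r+1. \tag{3}$$

The estimator $\widehat r$ is the smallest feasible value, or zero if there is none.

## 4 Discussions and Extensions

### 4.1 The Price of Not Differencing

If the innovations can be recovered by differencing, their largest sample eigenvalue detects any factor whose strength exceeds a large constant. Theorem 3 shows that the scree plot of the levels is strictly less informative. Theorem 2 shows that the loss is only the factor (2), which is smaller than $\log^2N$ for every $d$.

### 4.2 Scope of the Results

Theorem 3 remains true for any larger class of models, including classes with non-Gaussian innovations and short-run dynamics. The matching upper bound is proved only under Assumption 3.1. In the generality of Assumption 2.2 we have only Corollary 1. The constants $c^*$ and $C^*$ are not matched.

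The estimator of Theorem 2 is designed to attain the boundary, and we make no claim about its behavior in small samples. Corollary 1 is the natural starting point for applications.

## 5 Conclusion

Integrated idiosyncratic terms remove the eigenvalue gap, but they do not remove the information about genuine factors. That information moves into a fractional shift of the power law. In the Gaussian model it suffices to count factors down to strengths of order $(\log N/\log\log N)^{2-1/d}$, and no further.

## A Proofs from Section 2

The letters $C$ and $c$ denote positive constants that may change from line to line. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$. Put $v_j=\kappa_j^{-\alpha}$, $d_*=\min\{d,1\}$ and $A_d=\alpha/\sin\pi\alpha$. All lemmas are proved in Appendix C.

**Lemma 1.** *Uniformly for $j\le n$ and for $d,\tilde d$ in compact subsets of $(1/2,\infty)$,*

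$$v_j=2\sin\frac{\pi j}{2n}+O\Big(\frac{\log^2n}n\Big),\qquad \kappa_1\le n^C,\qquad \Big|\log\frac{\kappa_j(\tilde d)}{\kappa_j(d)}\Big|\le C|\tilde d-d|\log n.$$

*The $j$-th left singular vector $\varphi_j$ of $\Phi$ satisfies $\|(I-S)\varphi_j\|\le Cv_j^{d_*}$.*

**Proof of Theorem 1.** *Step 1: the benchmark.* Put $x=s^{-\alpha}$ and suppose that $cN^a\le nx\le CN^b$. The choice of $b$ gives $nx^{2d_*}\log n\to0$. By Lemma 1, for $t\ge1$,

$$\#\{j:\kappa_j>t\}=nt^{-\alpha}/\pi+O(nt^{-3\alpha}+\log^2n),$$

and the count vanishes for $t>n^C$. Integrating the count against $\mathrm dt/(t+s)$ over $(0,\infty)$ gives

$$F_d(s)=\frac{ns^{-\alpha}}{\sin\pi\alpha}+O(\log^3n). \tag{4}$$

The function $F_d$ is convex in $\log s$ with derivative $-\nu_d$. Hence $\nu_d(s)\sim A_dns^{-\alpha}$, and our range of $s$ covers the range in the theorem.

Let $R=\Phi\Phi'(\Phi\Phi'+s)^{-1}$. It has nonzero eigenvalues $R_j\le\min\{1,(x/v_j)^{2d}\}$ and trace $k:=\nu_d(s)$. Lemma 1 gives

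$$\sum_jR_j\|(I-S)\varphi_j\|\le Cnx^{2d_*}\log n\to0. \tag{5}$$

*Step 2: a decomposition.* After rotating $f_t$, write $\Lambda=VD^{1/2}$ with $V'V=I_r$ and $D=\operatorname{diag}(L_i)$. Put

$$N\tau=\operatorname{tr}\{(I-VV')\Psi\Psi'\},\quad W=\frac{U'(I-VV')U}{N\tau},\quad Y=\frac{(D^{1/2}\mathbf f+V'U)R^{1/2}}{\sqrt{N\tau}},$$

and $E=R^{1/2}(W-I)R^{1/2}$. Splitting the data along the range of $V$ and its orthogonal complement gives

$$\widehat F(\tau s)-F_d(s)=\log\det(I+E)+\log\det\{I_r+Y(I+E)^{-1}Y'\}. \tag{6}$$

*Step 3: the two terms.* The linear maps from $(\varepsilon_t)$ to $\operatorname{vec}U$ and $\operatorname{vec}\mathbf f$ have bounded norm. A quadratic form in $(\varepsilon_t)$ with matrix $B$ has variance at most $C\|B\|_F^2$. Therefore $\operatorname{var}(\varphi_j'W\varphi_l)\le C/N$.

The matrix $\mathbb EW$ is symmetric Toeplitz. Its coefficients $\gamma_h$ satisfy $\sum_{h\in\mathbb Z}\gamma_h=1$ and $\sum|h\gamma_h|\le C$. Hence

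$$\mathbb EW-I=\sum_{h\ge1}\gamma_h\{(S^h-I)+(S^h-I)'\}=B(I-S)+(I-S)'B',\qquad\|B\|\le C.$$

Together with (5), these facts give

$$\mathbb E\sum_jR_j|\varphi_j'W\varphi_j-1|\le \frac{Ck}{\sqrt N}+o(1),\qquad \mathbb E\|E\|_F^2\le\frac{Ck^2}N+o(1).$$

Both bounds vanish, so $\|E\|$ and $\log\det(I+E)$ are $o_{\mathbb P}(1)$.

By the same arguments, the entries of $\mathbf fR\mathbf f'$ have variance $O(k)$, and its mean is $kI_r+o(1)$. Also $\mathbb E\|V'UR^{1/2}\|_F^2\le Ck=o(N)$. Thus the last matrix in (6) lies between $(1\pm o_{\mathbb P}(1))\{I_r+kD/(N\tau)\}$ in the semidefinite order. This proves (i).

The conclusion is uniform over $[s/2,2s]$. Indeed, each $R_j$ changes there by a factor of at most two, and $\mathbf fR\mathbf f'$ is monotone in $s$.

*Step 4: the Hill statistic.* Let $\nu_d(s_k)=k$. The function $F_d(s)+k\log s$ is minimal at $s_k$. For each small fixed $t>0$, its values at $s_ke^{\pm t}$ exceed the minimum by an amount of order $k$. The sum in (i) varies by at most $r|\log(s/s_k)|$. Convexity in $\log s$ and the uniform version of (i) now give

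$$\widehat H(k)=H_d(k)+k\log\tau+\sum_i\log(1+x_i)+o_{\mathbb P}(1).$$

Likewise, (4) gives $H_d(k)=-2dk\log k+c_{n,d}\,k+O(\log^3n)$, where $c_{n,d}$ does not depend on $k$. Evaluating both formulas at $k$ and $2k$ proves (ii). □

**Proof of Corollary 1.** The sum in Theorem 1(ii) is $O(\log N)$, which gives the rate for $\widehat d$. The functional $H$ is increasing in each eigenvalue, and it grows by $kt$ when all eigenvalues are multiplied by $e^t$. Hence Lemma 1 gives $|g_k(\widehat d)-g_k(d)|\le C|\widehat d-d|\log n$, which is $o_{\mathbb P}(1/k)$ for $k\le2N^a$. Since every $x_i\to\infty$, we obtain $D_k=\sum_i\log_2(x_i/2)+o_{\mathbb P}(1)$. Doubling $k$ doubles each $x_i$. □

## B Proofs from Section 3

Let $K=\operatorname{diag}(\kappa_1,\dots,\kappa_n)$, and let $Z$ be an $N\times n$ standard Gaussian matrix. By orthogonal invariance, we may take the nonzero $\widehat\lambda_j$ to be the nonzero eigenvalues of $K^{1/2}Z'\Omega ZK^{1/2}/N$. For $|\arg w|<\pi$, define

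$$m(w)=\frac1\pi\int_0^2\frac{(1-v^2/4)^{-1/2}}{1+wv^{2d}}\,\mathrm dv.$$

**Lemma 2.** *(i) $\nu_d(w)/n=m(w)+O(n^{-1/3}/\eta)$ whenever $|\arg w|\le\pi-\eta$.*

*(ii) As $|w|\to\infty$, the function $m(w)w^\alpha/A_d-1$ and its derivative in $d$ are $O(|w|^{-4\delta})$, uniformly in $\arg w$ and in $d\in[d_-,d_+]$.*

*(iii) For fixed $d$ there is $c_0>0$ such that every value $m=m(w)$ satisfies $|\arg m|\le\pi-c_0$ and $|\arg m|\le\pi\alpha+C|m|^\delta$.*

**Lemma 3.** *Fix $q$, and let $s_1$ be large. For all large $N$, uniformly in $w\in\mathcal S_q$ and $d\in[d_-,d_+]$,*

$$\log\nu_d(w)=\log(nA_d)-\alpha\log w+O(|w|^{-3\delta}).$$

*The first derivatives of the remainder in $\log w$ and in $d$ obey the same bound.*

**Lemma 4.** *Let $\Omega\in\mathcal C(r,L)$ with $L\ge M$, let $\bar\omega=N^{-1}\sum_{i>r}\omega_i$, and let $s_1$ be large. There are real numbers $c_N\asymp1$ and $c_N'=O(1)$, and a random function $\zeta$ with $\mathbb E|\zeta(s)|\le C|s|^{-\delta}$, such that the following holds with probability tending to one.*

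*For all $s\in\mathcal S_1$ and all $\tilde d\in[d_-,d_+]$ with $|\tilde d-d|\le2N^{-b/2}$, the function $\widehat y$ is well defined and holomorphic, and*

$$\widehat y(s)=c_Ns^{-\alpha}\{1+O(|s|^{-\delta})\},\qquad \Big|\frac{\mathrm d\log\widehat y}{\mathrm d\log s}\Big|\le C. \tag{7}$$

*Moreover, with $t=N\bar\omega(\tilde d-d)$,*

$$\widehat\nu(s)=\nu_\Omega(\widehat y)+t\widehat y\,(2\log\widehat y+c_N')+O\big\{(1+|t\widehat y|)|s|^{-\delta}+|\zeta(s)|\big\}. \tag{8}$$

*The implied constants do not depend on $s_1$ or $C_0$.*

**Proof of Theorem 2.** Take any sequence of admissible parameters. It satisfies Assumptions 2.2 and 2.3 with $L_i=\omega_i-1$. By Corollary 1, we may work on the event that $|\widehat d-d|\le N^{-b/2}$ and the conclusions of Lemma 4 hold.

*Step 1: the damping factor.* The curve $\widehat y(\Gamma)$ has conjugate endpoints of modulus $y_1\asymp s_1^{-\alpha}$, and $y_1\le1/(2M)$ when $s_1$ is large. Close the curve by the circular arc through $-y_1$. By (7), the closed curve avoids $[\rho,\infty)$. It winds once around the points of $(-y_1,0]$, and it does not wind around those of $(-\infty,-y_1)$ or $[\rho,\infty)$.

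Put $z=\rho-y$ and $\vartheta=|\arg z|$. On the image of the circle $|s|=s_0$ we have $|y|=o(\rho)$. On the rest of the closed curve, $|\arg(-y)|\le\pi(1-\alpha)+C|y|^{2d\epsilon}$. Note that $\pi(1-\alpha)=\pi/(2\beta)$, and that $\widehat\beta-\beta=O(N^{-b/2})$ is smaller than any fixed power of $\rho$. Thus everywhere on the closed curve,

$$|z|\asymp\rho+|y|,\qquad \vartheta\le\pi/(2\widehat\beta)+C|z|^{2d\epsilon}.$$

Now

$$\operatorname{Re}(z^{\widehat\beta}-z^{\widehat\beta+\epsilon})=|z|^{\widehat\beta}\{\cos\widehat\beta\vartheta-|z|^\epsilon\cos(\widehat\beta+\epsilon)\vartheta\}.$$

If $\vartheta\le\pi/(2\widehat\beta+\epsilon)$, the first cosine is at least $c$. Otherwise the second cosine is at most $-c$, and the first is at least $-C|z|^{2d\epsilon}$. Since $2d>1$, for large $s_1$ both cases give

$$|\chi(y)|\le\exp(-cJ|y|^{\widehat\beta+\epsilon}). \tag{9}$$

Choose $C_0$ so that $|\chi|\le N^{-2}$ on the closing arc.

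*Step 2: the integrals.* Insert (8) into $\widehat R_p$. For the first two terms of (8), adding the closing arc costs $O(1/N)$.

The function $\nu_\Omega(y)/y$ has residue one at $-1/\omega_i$ for each $i$, counted with multiplicity, and has no other poles. Only the poles with $i\le r$ are enclosed. The first term therefore contributes $\sum_{i\le r}x_i^p$, where now $x_i:=\chi(-1/\omega_i)$.

For the second term, collapse the contour onto the cut of the logarithm. By dominated convergence, the contribution is

$$-2t\int_0^{y_1}\chi(-u)^p\,\mathrm du=-2t\rho\{I_p+o(1)\},\qquad I_p=\int_1^\infty e^{-pv^\beta}\mathrm dv.$$

By (7), (9) and $|s|^{-\delta}\le C|\widehat y|^\delta$, the remainder in (8) contributes

$$O_{\mathbb P}(J^{-\delta/(\beta+\epsilon)})+O(|t|J^{-(1+\delta)/(\beta+\epsilon)}).$$

The last term is $o(|t|\rho)$ because $\epsilon<\delta\beta$. Hence, uniformly in $\tilde d$,

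$$\widehat R_p(\tilde d)=\sum_{i\le r}x_i^p-2t\rho\{I_p+o(1)\}+O_{\mathbb P}(J^{-2\gamma}). \tag{10}$$

*Step 3: the true value is feasible.* For $i\le r$,

$$0\le-\log x_i\le CJ(\rho+1/\omega_i)^{\beta}\le C\{1+C_0(C^*)^{-\beta}\log\log N\}.$$

So $x_i\in[J^{-\gamma/(2\bar r)},1]$ for large $C^*$ and all large $N$. Taking $\tilde d=d$ in (10) shows that $r$ is feasible with probability tending to one.

*Step 4: no other value is feasible.* Suppose that $(\tilde r,\tilde d,\tilde x)$ satisfies (3). By (10),

$$\sum_ix_i^p-\sum_i\tilde x_i^{\,p}-2t\rho\{I_p+o(1)\}=O(J^{-\gamma}),\qquad p\le4\bar r+1. \tag{11}$$

Combine these relations using the coefficients of the polynomial $\Pi(x)=x\prod_i(x-x_i)^2\prod_i(x-\tilde x_i)^2$. The two sums disappear. By compactness, $\int_1^\infty\Pi(e^{-v^\beta})\,\mathrm dv\ge c$. Hence $t\rho=O(J^{-\gamma})$.

By (11), the power sums of the two lists then agree up to $O(J^{-\gamma})$. By Newton's identities, so do their elementary symmetric polynomials of degree $\max\{r,\tilde r\}$. If $\tilde r\ne r$, one of these is zero and the other is at least $J^{-\gamma/2}$, a contradiction. □

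The lower bound uses three more lemmas. The first moves cross-sectional dependence to the time side of the data matrix.

**Lemma 5.** *Let $D$ be a $p\times p$ nonnegative diagonal matrix. Let $G_N$ and $G$ be $N\times p$ and $n\times p$ standard Gaussian matrices independent of $Z$. Put $\Omega=I_N+G_NDG_N'/n$ and $B=I_n+GDG'/n$. Then $Z'\Omega Z$ and $B^{1/2}Z'ZB^{1/2}$ have the same law.*

The second shows that sample eigenvalues respond mainly to local averages of a perturbation. For $\ell\in\mathbb R^n$, let $P_\ell$ be the law of the singular values of $Z\operatorname{diag}(e^{\ell_j/2})$.

**Lemma 6.** *Let $\ell^0,\ell^1\in\mathbb R^n$ and $\Delta=\ell^1-\ell^0$. Partition $\{1,\dots,n\}$ into singletons and blocks of size at least $n_0$. Suppose that each of $\ell^0$ and $\ell^1$ varies by at most $h\le1$ on every block. Let $\bar\Delta$ be obtained by averaging $\Delta$ over each part. Then*

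$$\mathrm{TV}(P_{\ell^0},P_{\ell^1})\le C\sqrt N\,\|\bar\Delta\|+Ch\big(\sqrt N+N/\sqrt{n_0}\big)\|\Delta\|.$$

The third constructs the imitation of a factor. Put $\iota=10^{-3}$, and let $\mathcal D$ be the set of values of $m(w)$.

**Lemma 7.** *For each $\theta_0>0$ there is $c_1>0$ with the following property. If $L\to\infty$ and $L\le c_1L_N^*(d)$, then for all large $N$ there are two lists $(\theta_i^0)$ and $(\theta_i^1)$ of a common length $p\le n^\iota$. They satisfy $\theta_1^1=L$, all other entries lie in $(0,2\theta_0]$, and for some $e_N\to0$,*

$$\Big|\sum_i\log(1+\theta_i^1m)-\sum_i\log(1+\theta_i^0m)\Big|\le e_N\min\{1,|m|\}\qquad\text{for all }m\in\mathcal D.$$

**Proof of Theorem 3.** *Step 1: two priors.* Choose $\theta_0$ so that $1+4\theta_0N/n\le M$ for all large $N$. Apply Lemma 7 with $L=c_1L_N^*(d)$. For $\sigma=0,1$, put $D_\sigma=\operatorname{diag}(\theta_i^\sigma)$ and $\Omega_\sigma=I_N+G_ND_\sigma G_N'/n$.

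Since $\|G_N'G_N/N-I_p\|\to0$ in probability, we have $\Omega_0\in\mathcal C_0$ and $\Omega_1\in\mathcal C(1,c^*L_N^*(d))$ with probability tending to one, for a suitable $c^*>0$.

Let $\ell^\sigma$ list, in decreasing order, the logarithms of the eigenvalues of

$$K_\sigma=K+K^{1/2}GD_\sigma G'K^{1/2}/n.$$

By Lemma 5, under prior $\sigma$ the nonzero singular values of $\widetilde X$ have the mixture law $\mathbb E_GP_{\ell^\sigma}$. It therefore suffices to show that $\mathrm{TV}(P_{\ell^0},P_{\ell^1})\to0$ in probability.

Let $g_l'$ be the rows of $G$. By Gaussian tail bounds and Kolmogorov's maximal inequality, the following event has probability tending to one:

$$\max_{l,\sigma}g_l'D_\sigma g_l\le n^{2\iota},\qquad \max_{j\le n}\ \max_{i,i'\le p}\Big|\sum_{l\le j}(G_{li}G_{li'}-\mathbb 1\{i=i'\})\Big|\le n^{2/3}. \tag{12}$$

Fix $G$ in this event.

*Step 2: each eigenvalue moves little.* We claim that

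$$0\le\ell_j^\sigma-\log\kappa_j\le Cn^{-1+4\iota}\qquad\text{for all }j. \tag{13}$$

The lower bound holds because $K_\sigma\succeq K$. For $j>n^{1-3\iota}$, interlacing gives $\ell_j^\sigma\le\log\kappa_{j-p}$, and (13) follows from Lemma 1.

For $j\le n^{1-3\iota}$, put $\lambda=\kappa_j(1+n^{-1+3\iota})$. When $l-j>C\log^2n$, Lemma 1 gives

$$\frac{\kappa_l}{\lambda-\kappa_l}\le\frac{v_j}{v_l-v_j}\le\frac{C(j+\log^2n)}{l-j}.$$

For the other $l\ge j$, the left side is at most $n^{1-3\iota}$. Hence

$$\frac1n\sum_{l\ge j}\frac{\kappa_l}{\lambda-\kappa_l}\,g_l'D_\sigma g_l\le Cn^{-\iota}\log^2n<1.$$

On the coordinates $l\ge j$, the left side is the trace of $(\lambda-K)^{-1/2}(K_\sigma-K)(\lambda-K)^{-1/2}$. So the compression of $K_\sigma$ to these coordinates is at most $\lambda$. The min–max principle gives (13).

*Step 3: the smoothed spectral shift is small.* Define

$$\xi(x)=\#\{j:\ell_j^1>x\}-\#\{j:\ell_j^0>x\}.$$

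Interlacing gives $|\xi|\le p$. Let $\eta=n^{-30\iota}$ and $|\arg w|\le\pi-\eta$. The map $\kappa\mapsto\kappa/(\kappa+w)$ has total variation at most $C/\eta$ on $(0,\infty)$. Summation by parts, (12) and Lemma 2(i) therefore give

$$\|G'K(K+w)^{-1}G/n-m(w)I_p\|\le Cpn^{-1/3}/\eta.$$

By Lemma 2(iii), $|1+\theta m(w)|\ge c$ for all $\theta\ge0$. Also $\operatorname{tr}D_\sigma\le Cn^\iota$. The matrix determinant lemma now yields

$$\log\det(w+K_\sigma)-\log\det(w+K)=\sum_i\log\{1+\theta_i^\sigma m(w)\}+O(n^{-1/4}), \tag{14}$$

where all logarithms are continued from $w>0$.

Take $w=e^{x+i(\pi-\eta)}$. The derivative of $\operatorname{Im}\log(w+e^\ell)$ in $\ell$ is $-(\pi-\eta)\,k_\eta(\ell-x)$, where

$$k_\eta(u)=\frac{\sin\eta}{2(\pi-\eta)(\cosh u-\cos\eta)}.$$

This is a probability density, and $\int|u|k_\eta(u)\,\mathrm du\le C\eta\log n$. Subtract (14) for the two values of $\sigma$ and take imaginary parts. Lemmas 7 and 2(ii) give

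$$|(k_\eta*\xi)(x)|\le Ce_Ne^{-\alpha x}+Cn^{-1/4}. \tag{15}$$

*Step 4: block averages.* Let $h=n^{-20\iota}$ and $x_q=-d\log4+(q-\frac12)h$, for those integers $q\ge0$ with $e^{-\alpha x_q}\ge n^{-10\iota}$. Define blocks $\mathcal I_q=\{j:\log\kappa_j\in[x_q,x_q+h)\}$. By Lemma 1,

$$|\mathcal I_q|\ge cnhe^{-\alpha x_q}\ge cn^{1-30\iota}=:n_0.$$

Only $O(n^{1-10\iota})$ indices remain, and we make them singletons.

The sum $\sum_{j\in\mathcal I_q}\Delta_j$ differs from $\int_{x_q}^{x_q+h}\xi$ only through indices $j$ for which $\log\kappa_j$ is within $Cn^{-1+4\iota}$ of an endpoint. By Lemma 1 there are $O(n^{1/2+2\iota})$ such indices, so the difference is $O(n^{-1/2+6\iota})$. Replacing $\xi$ by $k_\eta*\xi$ in the integral costs at most $Cp\eta\log n$. Hence (15) gives

$$\Big|\sum_{j\in\mathcal I_q}\Delta_j\Big|\le Ch\,(e_Ne^{-\alpha x_q}+n^{-8\iota}).$$

Using (13) for the singletons, we obtain

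$$N\|\bar\Delta\|^2\le C\sum_qh\,(e_N^2e^{-\alpha x_q}+n^{-16\iota}e^{\alpha x_q})+Cn^{-2\iota}\le C(e_N^2+n^{-2\iota}).$$

By (13), $\|\Delta\|\le Cn^{-1/2+4\iota}$, and each $\ell^\sigma$ varies by at most $2h$ on a block. The second term in Lemma 6 is therefore $O(n^{-\iota})$. Both terms vanish. □

## C Proofs of Lemmas 1–7

### C.1 Proof of Lemma 1

Since $\|\log(I-S)\|\le1+\log T$, we have

$$\|(I-S)^z\|\le e^{|z|(1+\log T)}.$$

This gives the second and third bounds.

For the first, write $(1-z)^d=\sum_lb_lz^l$. Substituting the cyclic shift for $z$ gives a circulant with singular values $|2\sin(\pi l/T)|^d$, $0\le l<T$. Subtract $(I-S)^d$ from it and reverse the order of the rows. The result is the Hankel matrix $(h_{i+j-1})$ with $h_l=\sum_{p\ge0}b_{l+pT}$, and its norm is bounded. For $l>d$,

$$b_l=-\frac{\sin\pi d}\pi\int_0^1x^{l-d-1}(1-x)^d\,\mathrm dx.$$

So after its first $\lceil d\rceil$ rows and columns are removed, the Hankel matrix is a scalar multiple of a positive definite one.

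Beckermann and Townsend (2017, Section 5.2) prove that a real positive definite Hankel matrix $H$ of order at most $T$ is within $\eta\|H\|$ of a matrix of rank $O(\log T\log(1/\eta))$, for $0<\eta\le1/2$. Take $\eta=T^{-d-1}$. By Weyl's inequalities, the singular values of $(I-S)^d$ and of the circulant agree up to an index shift $O(\log^2T)$ and an error $O(T^{-d-1})$. Now take $d$-th roots. Centering shifts the index by at most one more, which proves the first bound.

Finally, $\|(I-S)^d\varphi_j\|\le\kappa_j^{-1/2}=v_j^d$. We use von Neumann's inequality: $\|g(S)\|\le\sup_{|z|<1}|g(z)|$ for $g$ holomorphic in the unit disc. For $d<1$, apply it to $(1-z)^{1-d}$. For $d\ge1$, write

$$1-z=g_1(z)+g_2(z)(1-z)^d,\qquad g_2(z)=(1-z)^{1-d}\Big(\frac{1-z}{1-z+v_j}\Big)^{\lceil d\rceil}.$$

In the disc, $|1-z+v_j|\ge\max\{|1-z|,v_j\}$. Hence $|g_1|\le\lceil d\rceil v_j$ and $|g_2|\le v_j^{1-d}$, and the claim follows. □

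### C.2 Proof of Lemma 2

(i) By Lemma 1, the empirical distribution of the $v_j$ is within Kolmogorov distance $O(n^{-1/2}\log n)$ of the law with density $\pi^{-1}(1-v^2/4)^{-1/2}$ on $(0,2)$. The function $v\mapsto(1+wv^{2d})^{-1}$ has total variation at most $C/\eta$.

(ii) By symmetry, let $0\le\arg w<\pi$. Put $\vartheta=\pi/(4d_+)$, and deform $[0,2]$ into the segments from $0$ to $e^{-i\vartheta}$ and from there to $2$. No pole is crossed, and the second segment contributes $O(1/|w|)$.

On the ray $\arg v=-\vartheta$ we have $|1+wv^{2d}|\ge c(1+|w||v|^{2d})$. Replace the numerator by one and extend the first segment to the whole ray. This costs $O(|w|^{-\min\{3\alpha,1\}}\log|w|)$, and the resulting integral equals $A_dw^{-\alpha}$. Differentiating the error integrals in $d$ inserts a factor $O(1+|\log v|)$. The claim follows because $4\delta<\min\{2\alpha,1-\alpha\}$.

(iii) The substitution $\kappa=v^{-2d}$ gives $m(w)=\int\varrho(\kappa)(\kappa+w)^{-1}\mathrm d\kappa$. The density $\varrho$ is positive and smooth on $(4^{-d},\infty)$. Near the left endpoint it is $(\kappa-4^{-d})^{-1/2}$ times a positive smooth function.

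Thus $m$ extends continuously to the closed upper half-plane minus the point $-4^{-d}$, near which $m(w)\sim c(w+4^{-d})^{-1/2}$. The extension is positive for real $w>-4^{-d}$, and it has negative imaginary part elsewhere. By compactness, on bounded sets of $w$ the modulus $|m|$ is bounded below and $|\arg m|$ is bounded away from $\pi$. For large $|w|$, both claims follow from (ii). □

### C.3 Proof of Lemma 3

On $\mathcal S_{2q}$, both $|w|$ and $1/\eta$, where $\eta=|w|^{-\epsilon}$, are bounded by powers of $\log n$. Lemma 2 therefore gives the expansion with remainder $O(|w|^{-4\delta})$. Cauchy's estimate on discs of radius $c\eta$ in $\log w$ bounds the derivative in $\log w$.

For the derivative in $d$, let $P=[\varphi_1,\dots,\varphi_n]$ and $W_z=P'(I-S')^{-z}(I-S)^{-z}P$. Then

$$\nu_{d+z}(w)=\operatorname{tr}W_z(W_z+wK^{-1})^{-1}.$$

We have $\|(I+wK^{-1})^{-1}\|\le C/\eta$, and $\|W_z-I\|\le C|z|\log n$ for $|z|\le1/\log n$. So the right side is holomorphic in $|z|\le c\eta/\log n$, where it is bounded by $Cn/\eta$.

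Hence $\partial_d^2\nu_d/n$ is bounded by a power of $\log n$. Direct differentiation gives the same for $\partial_d^2m$. Apply the inequality $|e'|\le2h^{-1}\sup|e|+h\sup|e''|$ to $e=\nu_d/n-m$ as a function of $d$, with $h=n^{-1/6}$. By Lemma 2(i), $\partial_d\nu_d/n=\partial_dm+O(n^{-1/7})$. Lemma 2(ii) completes the proof. □

### C.4 Proof of Lemma 4

We may take $\Omega$ diagonal. Let $z_i'$ be the rows of $Z$. For $s\in\mathcal S_4$, put $\eta=|s|^{-\epsilon}$ and

$$W=\frac1N\sum_{i>r}\omega_iz_iz_i',\qquad Q=(W+sK^{-1})^{-1},\qquad y(s)=\frac{\mathbb E\operatorname{tr}Q}N.$$

The smoothed count of the factorless part is $\widehat\nu_0=\operatorname{tr}WQ$. Set $\zeta=\widehat\nu_0-\mathbb E\widehat\nu_0$.

*Step 1: bounds on the resolvent.* The singular values of a $k\times l$ standard Gaussian matrix, $l\le k$, lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

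Split $x\in\mathbb R^n$ as $x_1+x_2$, where $x_1$ keeps the first $\lfloor\min\{N,n\}/4\rfloor$ coordinates. By Lemma 1, $\|x_2\|^2\le Cx'K^{-1}x$. Outside an event of probability $O(e^{-cN})$, for all $x$,

$$\|x_1\|\le C\|W^{1/2}x_1\|\le C(\|W^{1/2}x\|+\|x_2\|).$$

So $\Xi=1+\|(W+K^{-1})^{-1}\|$ is bounded outside that event. Since always $\Xi\le1+\kappa_1\le n^C$, each moment of $\Xi$ is bounded. The same is true of $\|W\|$.

Let $\vartheta=\arg s$. The Hermitian part of $e^{-i\vartheta/2}(W+sK^{-1})$ is

$$\cos(\vartheta/2)(W+|s|K^{-1})\succeq c\eta\,\Xi^{-1}(I+|s|K^{-1}).$$

Since $\operatorname{tr}(I+|s|K^{-1})^{-1}=\nu_d(|s|)\le CN|s|^{-\alpha}$, it follows that

$$\|Q\|\le C\Xi/\eta,\qquad\|Q\|_1\le C\Xi N|s|^{-\alpha}/\eta. \tag{16}$$

The gradients of $\operatorname{tr}Q$ and $\widehat\nu_0$ in $z_i$ are $-2\omega_iQ^2z_i/N$ and $2\omega_i(Q-QWQ)z_i/N$. The Gaussian Poincaré inequality and (16) give

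$$\operatorname{var}(\operatorname{tr}Q)+\mathbb E|\zeta|^2\le C\eta^{-4}|s|^{-\alpha}\le C|s|^{-2\delta}. \tag{17}$$

*Step 2: the mean.* By (16), $|y|\le C|s|^{-3\delta}$. Gaussian integration by parts gives, for $i>r$,

$$(1+\omega_iy)\,\mathbb E[z_iz_i'Q]=\mathbb EQ-\frac{\omega_i}N\,\mathbb E[z_iz_i'Q(\operatorname{tr}Q-Ny+Q)].$$

Multiply by $\omega_i/\{N(1+\omega_iy)\}$ and sum over $i>r$. This yields $\mathbb E[WQ]=\mu\,\mathbb EQ-\mathcal E$, where

$$\mu=\frac1N\sum_{i>r}\frac{\omega_i}{1+\omega_iy}=\bar\omega\{1+O(|s|^{-3\delta})\},$$

and $\|\mathcal E\|_1\le C\eta^{-3}|s|^{-\alpha}$ by (16) and (17).

Put $w=s/\mu\in\mathcal S_{16M}$ and $\nu_*=N\mu y$. Since $WQ=I-sK^{-1}Q$, we have $\mu\,\mathbb EQ=K(K+w)^{-1}(I+\mathcal E)$. Taking traces in the two matrix identities gives

$$\mathbb E\widehat\nu_0=\nu_*+O(|s|^{-\delta}),\qquad\nu_d(w)=\nu_*+O(|s|^{-\delta}). \tag{18}$$

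By Lemma 3,

$$y=c_Ns^{-\alpha}\{1+O(|s|^{-3\delta})\},\qquad c_N=(n/N)A_d\,\bar\omega^{\alpha-1}.$$

By Cauchy's estimate, $\mathrm d\log y/\mathrm d\log s=-\alpha+O(|s|^{-\delta})$ on $\mathcal S_3$.

*Step 3: the factors.* Let $\mathcal Q=(z_i'Qz_j/N)_{i,j\le r}$. These $z_i$ are independent of $Q$, so $\mathbb E\|\mathcal Q-yI_r\|^2\le(\log N)^C/N$.

By the mean value property of holomorphic functions, passing from pointwise second moments on $\mathcal S_4$ to suprema on $\mathcal S_3$ costs only a power of $\log N$. Thus, with probability tending to one, $|\zeta|\le N^{1/8}$ and $\|\mathcal Q-yI_r\|\le N^{-1/3}$ throughout $\mathcal S_3$. We work on this event.

The matrix determinant lemma gives

$$\widehat\nu=\widehat\nu_0-s\,\partial_s\log\det\{\operatorname{diag}(1/\omega_i)_{i\le r}+\mathcal Q\}.$$

Since $|\arg y|\le\pi-c$, we have $|1/\omega_i+y|\ge c|y|$. On $\mathcal S_2$, Cauchy's estimate lets us replace $\mathcal Q$ by $yI_r$ at a cost of $O(N^{-1/4})$. Hence

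$$\widehat\nu=\nu_*+\alpha\sigma+O(|s|^{-\delta}+|\zeta|),\qquad\sigma=\sum_{i\le r}\frac{\omega_iy}{1+\omega_iy}=O(1). \tag{19}$$

*Step 4: inversion.* In the coordinate $\log w$, the set $\mathcal S_{32M}$ is convex. By Lemma 3, the derivative of $\log\nu_{\tilde d}$ there is within $\alpha/2$ of $-\alpha$. Since also $|\arg\nu_{\tilde d}|<\pi$, the function $\nu_{\tilde d}$ is injective on that set.

By (18), (19) and Lemma 3, $\log\widehat\nu(s)-\log\nu_{\tilde d}(w)=O(N^{-c})$. Rouché's theorem shows that $\widehat w$ exists, is holomorphic, and satisfies $\log(\widehat w/w)=O(N^{-c})$. As $y=w\nu_*/(Ns)$, we also have $\log(\widehat y/y)=O(N^{-c})$ on $\mathcal S_2$. This proves (7).

First let $\tilde d=d$. Up to errors $O\{(|s|^{-\delta}+|\zeta|)/|\nu_*|\}$, equations (18), (19) and Lemma 3 give successively

$$\log\frac{\widehat\nu}{\nu_*}=\frac{\alpha\sigma}{\nu_*},\qquad\log\frac{\widehat w}w=-\frac\sigma{\nu_*},\qquad\log\frac{\widehat y}y=\frac{(\alpha-1)\sigma}{\nu_*}.$$

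We have $\nu_\Omega(y)=\nu_*+\sigma$. Between $y$ and $\widehat y$, the derivative of $\nu_\Omega$ in $\log y$ is $\nu_*\{1+O(|s|^{-3\delta})\}$. Therefore

$$\nu_\Omega(\widehat y)=\nu_*+\alpha\sigma+O(|s|^{-\delta}+|\zeta|).$$

Comparison with (19) proves (8) for $\tilde d=d$.

For general $\tilde d$, differentiate the equation $\nu_{\tilde d}(\widehat w)=\widehat\nu(s)$. Lemma 3 gives

$$\partial_{\tilde d}\log\widehat y=\tilde d^{-1}\log\widehat w+2\tilde d\,\partial_{\tilde d}\log A_{\tilde d}+O(|s|^{-2\delta})=-2\log y-c_N'+O(|s|^{-2\delta})$$

for a bounded real $c_N'$. Consequently,

$$\partial_{\tilde d}\,\nu_\Omega(\widehat y)=-N\bar\omega y\{2\log y+c_N'+O(|s|^{-\delta})\}.$$

Integrating from $d$ to $\tilde d$ and replacing $y$ by $\widehat y$ proves (8). □

### C.5 Proof of Lemma 5

Both laws are invariant under orthogonal conjugation, so it suffices to compare the nonzero eigenvalues.

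Suppose that $N\ge n$. Write $Z=H(Z'Z)^{1/2}$ with $H'H=I_n$. Given $Z$, the matrix $H'\Omega H$ has the law of $B$. Hence $Z'\Omega Z$ has the law of $(Z'Z)^{1/2}B(Z'Z)^{1/2}$, whose eigenvalues are those of $B^{1/2}Z'ZB^{1/2}$.

If $N<n$, the same argument applied to $Z'$ shows that $ZBZ'$ has the law of $(ZZ')^{1/2}\Omega(ZZ')^{1/2}$. These matrices have the nonzero eigenvalues of $B^{1/2}Z'ZB^{1/2}$ and $Z'\Omega Z$, respectively. □

### C.6 Proof of Lemma 6

Let $\psi\in[0,1]$ be a function of the singular values, and let $\ell$ lie on the segment from $\ell^0$ to $\ell^1$. In this proof $z_j\in\mathbb R^N$ denotes the $j$-th column of $Z$. Put

$$a_j=\|z_j\|^2-N,\qquad b_{jl}=\operatorname{tr}\{(z_jz_j'-I)(z_lz_l'-I)\}=(z_j'z_l)^2-a_j-a_l-N,$$

and $A_j=\mathbb E[\psi a_j]$, $B_{jl}=\mathbb E[\psi b_{jl}]$. Differentiating the Gaussian density gives $\partial\,\mathbb E\psi/\partial\ell_j=A_j/2$.

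The $a_j$ are orthogonal with variance $2N$. The $b_{jl}$, $j<l$, are orthogonal with variance $2N(N+1)$. Bessel's inequality gives

$$\sum_jA_j^2\le2N,\qquad\sum_{j<l}B_{jl}^2\le2N(N+1).$$

Let $x_j=e^{\ell_j/2}z_j$, and let $\phi$ be the joint density of these columns. Rotating the pair $(x_j,x_l)$ preserves both $\psi$ and Lebesgue measure. Hence the derivative of $x_j'x_l\,\phi$ along this rotation integrates to zero against $\psi$:

$$\mathbb E\,\psi\big\{e^{\ell_l}\|z_l\|^2-e^{\ell_j}\|z_j\|^2-(e^{\ell_l}-e^{\ell_j})(z_j'z_l)^2\big\}=0.$$

Equivalently,

$$A_l-A_j=(e^{\ell_l-\ell_j}-1)(A_j+B_{jl}).$$

Let $\bar A$ be the vector of block averages of $A$. Summing over the blocks $\mathcal I$,

$$\|A-\bar A\|^2=\sum_{\mathcal I}\frac1{|\mathcal I|}\sum_{j<l\in\mathcal I}(A_l-A_j)^2\le Ch^2(N+N^2/n_0).$$

Finally, $|A'\Delta|\le\|A\|\,\|\bar\Delta\|+\|A-\bar A\|\,\|\Delta\|$. Integrate along the segment and take the supremum over $\psi$. □

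### C.7 Proof of Lemma 7

*Step 1: a domain of holomorphy.* Regard $\mathsf k_\theta(m)=(1+m)/(1+\theta m)$ as an element of the Banach space of bounded functions on $\mathcal D$. For a large constant $R$, put

$$\mathcal U=\{|\theta|>\theta_0/4,\ |\arg\theta|<c_0/2\}\cup\{|\theta|>R,\ |\arg\theta|<\pi/(2\beta)-|\theta|^{-\delta/2}\}.$$

By Lemma 2(iii), for $\theta\in\mathcal U$ and $m\in\mathcal D$,

$$|1+\theta m|\ge c|\theta|^{-\delta/2}(1+|\theta m|).$$

Indeed, only the case $|\theta m|\in[1/2,2]$ needs checking. In that case $|\arg\theta m|$ is at most $\pi-c_0/2$ on the first set, and at most $\pi-|\theta|^{-\delta/2}+C|\theta|^{-\delta}$ on the second. So $\theta\mapsto\mathsf k_\theta$ is holomorphic on $\mathcal U$, and $\|\mathsf k_\theta\|_\infty\le C_1|\theta|$.

*Step 2: harmonic measure.* Let $\varpi$ be the harmonic measure of $\mathcal I=[\theta_0/2,\theta_0]$ in $\mathcal U\setminus\mathcal I$. We claim that $\varpi(\lambda)\ge c\lambda^{-\beta}$ for real $\lambda>\theta_0$.

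For large $R_1$, the harmonic function $h(\theta)=\operatorname{Re}(\theta^{-\beta}+\theta^{-\beta-\delta/4})$ is negative on $\partial\mathcal U\cap\{|\theta|\ge R_1\}$. There its first term is $O(|\theta|^{-\beta-\delta/2})$, and its second is at most $-c|\theta|^{-\beta-\delta/4}$.

The part of the arc $\mathcal U\cap\{|\theta|=R_1\}$ on which $h\ge0$ is compact, so $\varpi$ is bounded below on it. Also $h\to0$ at infinity. The maximum principle gives $\varpi\ge ch$ on $\mathcal U\cap\{|\theta|>R_1\}$. This proves the claim, since $\varpi$ is bounded below on $(\theta_0,R_1]$.

*Step 3: duality.* Put $J_1=(\iota/6)\log n$. Let $\mathsf u$ be a linear functional of norm at most one. Put $f(\theta)=\mathsf u(\mathsf k_\theta)/(C_1\theta)$ and $f_*=\sup_{\mathcal I}|f|$.

Since $|f|\le1$ on $\mathcal U$, the two-constants theorem (Ransford, 1995, Section 4.3) gives $|f(\lambda)|\le f_*^{\varpi(\lambda)}$. Distinguishing the cases $f_*\le e^{-J_1}$ and $f_*>e^{-J_1}$, we obtain

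$$|f(\lambda)|\le\exp(-cJ_1L^{-\beta})+e^{J_1}f_*,\qquad\theta_0\le\lambda\le L.$$

Hence

$$\Big|\mathsf u\Big(\int_{\theta_0}^L\mathsf k_\lambda\,\mathrm d\lambda\Big)\Big|\le CL^2\exp(-cJ_1L^{-\beta})+CL^2e^{J_1}\sup_{\theta\in\mathcal I}|\mathsf u(\mathsf k_\theta)|.$$

By the Hahn–Banach theorem, there are finitely many $\theta_i\in\mathcal I$ and coefficients $a_i$ such that

$$\sum_i|a_i|\le CL^2e^{J_1},\qquad\Big\|\int_{\theta_0}^L\mathsf k_\lambda\,\mathrm d\lambda-\sum_ia_i\mathsf k_{\theta_i}\Big\|_\infty\le CL^2\exp(-cJ_1L^{-\beta}).$$

As $\mathcal D$ is closed under conjugation, we may replace the $a_i$ by their real parts.

*Step 4: from weights to eigenvalues.* The map $\theta\mapsto\mathsf k_\theta$ is Lipschitz near $\mathcal I$. Rounding the $\theta_i$ to a grid of mesh $e^{-2J_1}$ leaves $O(e^{2J_1})$ terms and adds an error $O(L^2e^{-J_1})$.

Let $q=\lceil e^{3J_1}\rceil$. Replacing each $a_i\mathsf k_{\theta_i}$ by $q\int_{\theta_i}^{\theta_i+a_i/q}\mathsf k_\lambda\,\mathrm d\lambda$ adds an error at most $C\sum_ia_i^2/q=O(L^4e^{-J_1})$.

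Let the list $(\theta_i^1)$ consist of $L$ and $q$ copies of each $\theta_i$. Let $(\theta_i^0)$ consist of $\theta_0$ and $q$ copies of each $\theta_i+a_i/q$. Their common length is $O(e^{5J_1})\le n^\iota$, and $\max_i|a_i|/q\to0$.

Finally, $\partial_\lambda\log(1+\lambda m)=\mathsf k_\lambda(m)\,m/(1+m)$, and $|m/(1+m)|\le C\min\{1,|m|\}$ on $\mathcal D$. The asserted inequality therefore holds with

$$e_N=CL^4\exp(-cJ_1L^{-\beta})\le C(\log N)^{8-c\,c_1^{-\beta}}.$$

This tends to zero when $c_1$ is small. □
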